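# When the Homeland Stops Helping a Reinforcement Learning Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who knows only a few states may hope that the states she has never heard of matter little. Zhu, de Carvalho, Yang and He express this as a *homeland condition*: with high probability, no undiscovered state is worth more than the average discovered one. Under it they bound the regret by $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$. We show that the horizon decides how far this bound can be improved. We construct environments that force every unaware agent to discover the states in nearly decreasing order of value, so the condition holds whatever she does. We prove that (1) once the horizon is polylogarithmic, the regret is $\Omega(\min\{\sqrt{H^3SAT},HT\})$, even with a single initially known state, and (2) with $m$ initially known states and $A,H=T^{o(1)}$, the minimax regret is $\min\{T,\sqrt{ST},(mA^HT^2)^{1/3}\}$ up to a factor $T^{o(1)}$. Thus the dependence on the number of unknown states can be removed only at a cost exponential in the horizon. Beyond $H\approx\log_A(T/m)$, the condition no longer improves the regret exponent.

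## 1. Introduction

An episodic Markov decision process with growing awareness (EMDP-GA) [15] describes an agent who starts with a set $\mathcal S_0$ of $m$ known states and learns of any other state only by reaching it. Zhu et al. [15] initialise a new state with the average values of the known ones, and combine this with upper confidence bound momentum Q-learning [12]. Their algorithm, UCBMQ-GA, is analysed under the homeland condition. With $S$ states, $A$ actions, horizon $H$ and $T$ episodes, their regret bound has leading term $\sqrt{H^3SAT}$. They give no lower bound.

There is good reason to expect a much better bound. The homeland condition rules out hidden treasure. It also constrains every action separately: if the same action is good at some new states and bad at others, then a few unlucky discoveries pull the average below the value of a state that is still unknown. Standard hard instances are built from exactly these two ingredients. One might therefore hope for regret that is polynomial in $m$, $A$ and $H$, sublinear in $T$, and independent of $S$.

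This paper shows that no such bound exists. A state that has been discovered raises the average against which all worse states are compared. An environment can thus enlarge the agent's homeland for her, provided that she cannot run ahead. We arrange this with a chain of regions of growing size and falling value. Each region is a combination lock that takes longer to open than to see in full. At the end of the chain, the accumulated surplus is large enough to hide a hard learning problem.

With failure probability $\delta$ for the homeland condition, the construction gives two lower bounds. For $H\gtrsim\log^3(S/\delta)$, it gives $\Omega(\min\{\sqrt{H^3SAT},HT\})$ for every $T$. For shorter horizons, it multiplies the effective size of the homeland by nearly $A$ per time step. A complementary algorithm shows that this rate of growth is the largest possible, which locates the threshold horizon.

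## 2. Related Works

**Episodic Markov decision process (EMDP).** Domingues et al. [5] prove the lower bound $\Omega(\sqrt{H^3SAT})$ for unrestricted EMDPs, following a sketch of Jin et al. [8]. Zhang et al. [14] match it up to logarithms for all $T$. Zamir et al. [13] remove the logarithms for large $T$ when the rewards are known. The instances of [5] violate the homeland condition if only the initial state is known, since their rewarding state is better than the initial one. No small repair would suffice: by Theorem 3 below, the lower bound is false under the homeland condition when $m$, $A$ and $H$ are fixed and $S$ is large.

**Awareness and unknown state spaces.** Halpern et al. [7] study unawareness of actions. Chen et al. [3] obtain regret that depends on the reachable states without knowing them in advance, and merge the remaining states into auxiliary ones. We know of no earlier lower bound under the homeland condition.

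**Borrowed techniques.** Combination locks are a classical obstacle to exploration [10]. Here they control the order of discovery. The last region of our construction consists of parallel bandits, as in [4], with step-dependent best actions, as in [5, 8], and is analysed by the change of measure of [1]. Our algorithm builds on optimistic Q-learning [8] with aggregated states [6] and a bonus for corrupted samples [11]. Its analysis uses the $A^H$ comparison with random play from [9], and a tail estimate in the style of heavy-hitter algorithms [2].

## 3. Notations and Preliminaries

**EMDP with growing awareness.** A model has a finite state space $\mathcal S$ with $|\mathcal S|\le S$, actions $[A]=\{1,\dots,A\}$, transitions $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. The initial aware domain $\mathcal S_0$ has $m$ states and contains the initial state $s_1$. After episode $t$, the aware domain is $\mathcal S_t=\mathcal S_{t-1}\cup\{s_1^t,\dots,s_H^t\}$. Throughout,
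$$A\ge2,\qquad H\ge3,\qquad T\ge2,\qquad S\ge8,\qquad 1\le m\le S/2,\qquad 0<\delta\le1/2 .$$

**Value functions and regret.** Let $Q_h^*$ and $V_h^*$ be the optimal value functions. We study the expected regret
$$\mathcal R^T=TV_1^*(s_1)-\mathbb E\sum_{t,h}r_h(s_h^t,a_h^t)=\mathbb E\sum_{t,h}\big[V_h^*(s_h^t)-Q_h^*(s_h^t,a_h^t)\big].$$
For a function $f$ and a set $U$, write $\operatorname{avg}_Uf=|U|^{-1}\sum_{s\in U}f(s)$.

**Monotonic value propagation (MVP).** By [14, Theorem 1], there is an algorithm whose regret in any EMDP on the states $[S]$ is, with probability at least $1-\delta'$,
$$\mathcal O\Big(\min\Big\{\sqrt{H^3SAT\log^5(SAHT/\delta')},\,HT\Big\}\Big).$$

## 4. Growing Awareness in a Prescribed Order

The aware domain is random and depends on the agent. We first specify for which agents the homeland condition is to hold.

### 4.1 Unaware Agents and Homeland Models

An agent who is unaware of a state cannot recognise it at first sight.

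**Definition 1 (unaware agent).** The states of $\mathcal S_0$ are named $1,\dots,m$. The other states receive distinct names from $\{m+1,\dots,S\}$, uniformly at random, once before the first episode. An unaware agent is any randomised, history-dependent algorithm that observes names and rewards.

**Definition 2 (homeland model).** A set $U\supseteq\mathcal S_0$ is *dominant* if, for all $s\notin U$, $h\in[H]$ and $a\in[A]$,
$$Q_h^*(s,a)\le\operatorname{avg}_UQ_h^*(\cdot,a),\qquad V_h^*(s)\le\operatorname{avg}_UV_h^* .$$
A model is a *$\delta$-homeland model* if, for every unaware agent, with probability at least $1-\delta$, the sets $\mathcal S_t$ are dominant for all $t\ge0$.

The minimax regret $\mathfrak R$ is the infimum over unaware agents of the supremum of $\mathcal R^T$ over $\delta$-homeland models with parameters $S,m,A,H$.

**Remark 1.** Dominance of $\mathcal S_t$ is the homeland condition of [15]. UCBMQ-GA, with ties broken by action index, ignores the names, so every $\delta$-homeland model satisfies the hypothesis under which it is analysed. Requiring the condition only for the agent being run, or only for $t\le T$, enlarges the class and preserves our lower bounds.

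**Remark 2.** MVP can be run on the names. Hence
$$\mathfrak R\le\tilde{\mathcal O}\big(\min\{\sqrt{H^3SAT},HT\}\big).\tag{1}$$
This removes the last two terms of the bound in [15]. The open question concerns the leading term.

### 4.2 A Gated Environment

**An example of a chain of harbours.** A ship leaves a rich home port and sails through larger and slightly poorer harbours. At each one she first tours some quays. She must then pass several gates, and at each gate a randomly chosen guard asks for his own password. She has seen the whole harbour long before she knows enough passwords to leave it regularly. Each harbour therefore becomes part of her homeland before she sees much of the next.

**Parameters.** Fix integers $J\ge0$, $\tau,\ell,D,E,N\ge1$, $2\le b\le A$, and $1\le n_0\le n_1\le\dots\le n_J$, where $n_0\le m$ and $b$ divides $n_1,\dots,n_J$. Fix $\theta\in(0,1]$, $\epsilon\in(0,1/8]$ and $\gamma>0$. We require
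$$\gamma\max\{J,\ell\}\le\tfrac18,\qquad 1+J(\tau+\ell)+D+E\le H.\tag{2}$$

**States and rewards.** The state space is the disjoint union of $\mathcal S_0$, a sink $z$, and regions $\mathcal C_1,\dots,\mathcal C_{J+1}$.

For $j\le J$, the region $\mathcal C_j$ consists of $\ell$ disjoint *gates* $\mathcal G_{j,1},\dots,\mathcal G_{j,\ell}$, each with $n_j$ states. Every gate state has a *key* in $[b]$, and each key occurs $n_j/b$ times in each gate. The last region $\mathcal C_{J+1}$, the *core*, has $N$ states.

Put $v=1$ on $\mathcal S_0$, $v(z)=0$, and
$$v=v_j:=\tfrac14+(J+1-j)\gamma\in[\tfrac14,\tfrac38]\quad\text{on }\mathcal C_j .$$
The reward is $v(s)$ in the last $E$ steps and zero before them.

**Transitions.** Step 1 is followed by stages $1,\dots,J$, each made of $\tau$ *tour steps* and then $\ell$ *gate steps*. These are followed by $D$ *core steps*. To *settle at $x$* means to move to $s_1$ with probability $x$ and to $z$ otherwise. To move to a set means to move to a uniformly random element of it.

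- **Step 1.** Every state moves to $\mathcal C_1$.
- **Tour steps of stage $j$.** A state of $\mathcal C_j$ moves to $\mathcal C_j$. At the last tour step it instead moves to $\mathcal G_{j,1}$ with probability $\theta$, and otherwise settles at $v_j$.
- **Gate step $i$ of stage $j$.** At a state of $\mathcal G_{j,i}$, any action other than the key is *wrong* and settles at $v_j-\epsilon$. If $i<\ell$, the key moves to $\mathcal G_{j,i+1}$. If $i=\ell$, it moves to $\mathcal C_{j+1}$ with probability $(1-v_j)/(1-v_{j+1})$, and otherwise to $s_1$.
- **Core step $h$.** A core state $s$ has one right action $\kappa(h,s)\in[A]$, and the others are *wrong*. With probability $1-1/D$ the state stays put. Otherwise it settles at $1/4$ after the right action and at $1/4-\epsilon$ after a wrong one.
- **All other cases.** The state stays put.

An episode is an *entry* of stage $j$ if it reaches $\mathcal C_j$. It is a *trial* if it is in $\mathcal G_{j,1}$ at the first gate step, and a *pass* if it plays the key at all $\ell$ gates. The next three lemmas are proved in Appendix A.

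**Lemma 1 (dominance).** Put $n_{J+1}=N/D$. Suppose that, for some numbers $\lambda_j\ge0$,
$$\epsilon n_j\le\tfrac12\gamma\ell n_{j-1}\qquad(1\le j\le J+1),\tag{3}$$
$$\big(J(\tau+\ell)+1\big)(J\gamma+\epsilon)\lambda_j\le\tfrac18+\tfrac12\gamma\ell n_{j-1}\qquad(1\le j\le J).\tag{4}$$
Then $\mathcal S_t$ is dominant whenever every stage $j\le J$ with $\mathcal C_j\not\subseteq\mathcal S_t$ has had at most $\lambda_j$ passes in the first $t$ episodes.

**Lemma 2 (gates).** For every $\kappa$ and every unaware agent, the $i$-th trial of stage $j$ occurs and is a pass with probability at most $\big(\frac1b+\frac{i-1}{n_j}\big)^\ell$, conditionally on which earlier trials were passes.

**Lemma 3 (core).** If $200T\epsilon^2\le NAD$, then for every unaware agent there is a choice of $\kappa$ with $\mathcal R^T\ge\frac5{48}\theta^JE\epsilon T$.

### 4.3 Learning with One Value for All Rare States

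To show that the construction is nearly the worst possible, we use Q-learning in which rarely seen states share one row $\bot$ of the table. Set
$$\iota=\ln(4H^2AT^3),\qquad k=\big\lceil H^3(m^2A^{2H-1}T)^{1/3}\big\rceil,\qquad \Gamma=320\,mH^4A^{H-1}\iota T/k,$$
$$\alpha_n=\frac{H+1}{H+n},\qquad \beta_n(x)=2\sqrt{\frac{H^3\iota}{n}}+\mathbb I\{x=\bot\}\frac{2H\Gamma}{n}.$$

**(0) Initialisation.** The set of *promoted* states is $\mathcal P=\mathcal S_0$. Every table entry $Q_h(x,a)$ starts at $H$. Write $V_h(x)=\min\{H,\max_aQ_h(x,a)\}$ and $V_{H+1}=0$.

**(1) Promotion.** On arriving at $s\notin\mathcal P$ at a step $h\le H$, count all visits to $s$ so far, including this one. If the count is at least $2^{\lfloor|\mathcal P|/(3k)\rfloor}$, add $s$ to $\mathcal P$. The *row* of a visit is $x=s$ if $s$ is now in $\mathcal P$. Otherwise $x=\bot$, and the visit is *pooled*.

**(2) Action selection.** Play an action $a$ that maximises $Q_h(x,a)$.

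**(3) Update.** Let $r$ be the reward and $x'$ the next row. If this is the $n$-th use of $(h,x,a)$, set
$$Q_h(x,a)\leftarrow(1-\alpha_n)Q_h(x,a)+\alpha_n\big[r+V_{h+1}(x')+\beta_n(x)\big].$$

## 5. Theoretical Analysis

### 5.1 Minimax Regret at Long Horizons

Our first theorem is proved in Appendix B.

**Theorem 1.** There is a universal constant $c>0$ such that, if $H\ge200\lceil\log_2(S/\delta)\rceil^3$, then
$$\mathfrak R\ge c\min\big\{\sqrt{H^3SAT},\,HT\big\}.$$

**Remark 3.** By (1), this is tight up to logarithms for every $T$ and every $m\le S/2$. At these horizons the leading term of [15] cannot be improved under its own hypothesis.

**Remark 4.** Take $m=1$, $A=2$, $S=T\ge8$ and $\delta=1/T$. The regret is then $\Omega(HT)$ with $H=\mathcal O(\log^3T)$. So no bound of the form $\operatorname{poly}(m,A,H,\log(S/\delta))\,T^{1-c'}$ holds for any $c'>0$.

### 5.2 The Threshold Horizon

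The next two theorems apply to every horizon. They are proved in Appendices C and D.

**Theorem 2.** Let $L=\lceil\log_2(3T/\delta)\rceil$. For every integer $d\ge1$,
$$\mathfrak R\ge(AL)^{-28d}\min\big\{T^{1-1/d},\ \sqrt{ST},\ (mA^HT^2)^{1/3}\big\}.$$

**Theorem 3.** In every $\delta$-homeland model, the algorithm of Section 4.3 satisfies
$$\mathcal R^T\le\mathcal O\big(H^4\iota^2(mA^{H+1}T^2)^{1/3}\big)+\delta H^2T .$$

**Corollary 1.** Let $T\to\infty$ with $\delta=1/T$ and $A,H=T^{o(1)}$. Suppose that $\log_TS\to\sigma$ and $\log_T(mA^H)\to\chi$, where $\sigma,\chi\in[0,\infty]$. Then
$$\log_T\mathfrak R\longrightarrow\min\Big\{1,\ \frac{1+\sigma}2,\ \frac{2+\chi}3\Big\}.$$

*Proof.* The upper bound follows from (1) and Theorem 3. For the lower bound, $(AL)^{28d}=T^{o(1)}$ for each fixed $d$. Apply Theorem 2 and then let $d\to\infty$. ∎

**Remark 5.** Without the homeland condition the exponent is $\min\{1,(1+\sigma)/2\}$. The condition improves it exactly when $\chi<\min\{1,(3\sigma-1)/2\}$. For example, take $m=1$, $S\ge T$ and $H\sim\chi\log_AT$. Polynomially sublinear regret is then possible if and only if $\chi<1$.

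**Comparison with existing results.** Table 1 summarises the bounds.

*Table 1: Comparisons with the state of the art.*

| Result | Setting | Regret |
|---|---|---|
| Domingues et al. [5] | unrestricted, $T\ge HSA$, $H\gtrsim\log_AS$ | $\Omega(\sqrt{H^3SAT})$ |
| MVP [14] | unrestricted | $\tilde{\mathcal O}(\min\{\sqrt{H^3SAT},HT\})$ |
| UCBMQ-GA [15] | homeland | $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$ |
| **Theorem 1** | homeland, $H\gtrsim\log^3(S/\delta)$ | $\Omega(\min\{\sqrt{H^3SAT},HT\})$ |
| **Corollary 1** | homeland, $\delta=1/T$, $A,H=T^{o(1)}$ | $T^{o(1)}\min\{T,\sqrt{ST},(mA^HT^2)^{1/3}\}$ |

**Proof sketch.** The argument has four steps.

*Step 1: Each region pays for the next.* Once $\mathcal C_{j-1}$ is known, it supplies a surplus $\gamma\ell n_{j-1}$ over the value $v_j$. The wrong actions in one gate of $\mathcal C_j$ use up at most $\epsilon n_j$ of it.

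*Step 2: Each region is seen before it is opened.* The tours exhaust $\mathcal C_j$ while few of its keys have been tested. Until then, with $b=A$, only about a fraction $A^{-\ell}$ of the trials pass. The regions can therefore grow by nearly $A^\ell$ every $\ell+1$ steps.

*Step 3: The last surplus hides the core.* Ignoring lower-order factors, a surplus $mA^H$ supports $N=mA^H/\epsilon$ bandits with gap $\epsilon$. Taking $T=N/\epsilon^2$ gives regret $\epsilon T=(mA^HT^2)^{1/3}$.

*Step 4: No environment does better.* Under uniformly random play, dominance yields a supermartingale. It shows that outside about $k$ states the values are nearly constant, with weighted error about $m/k$. Any other policy magnifies this error by at most $A^H$.

## 6. Conclusion

An environment can satisfy the homeland condition by controlling the order in which its states are discovered, and remain as hard as an unrestricted one. At polylogarithmic horizons the minimax regret is $\tilde\Theta(\min\{\sqrt{H^3SAT},HT\})$. At shorter horizons the condition helps by an amount governed by $mA^H$.

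**Applicability.** The construction uses step-dependent transitions, which the EMDP-GA model allows. It also uses unawareness: an oracle who knew the key of every name could run through the gates and break dominance. Theorems 2 and 3 determine the exponent when $A,H=T^{o(1)}$, but not the lower-order factors. We do not claim that the cube in Theorem 1 is necessary.

## Appendix A. Proofs of Lemmas 1–3

Let $g_h(s,a)$ equal $\epsilon$ for a wrong action at a gate during its gate step, $\epsilon/D$ for a wrong action in the core during a core step, and zero otherwise. For $h\ge2$, the mean of $v$ at the next state is $v(s)-g_h(s,a)$. Every state has an action with $g_h=0$, and $g_h=0$ in the last $E$ steps. With $E_h=\min\{E,H-h+1\}$, backward induction gives
$$V_h^*(s)=E_hv(s),\qquad Q_h^*(s,a)=E_h\big(v(s)-g_h(s,a)\big)\qquad(h\ge2).\tag{5}$$
At step 1, both value functions are constant.

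*Proof of Lemma 1.* Let $U=\mathcal S_t$. By (5), it suffices to check the dominance inequality for $v-g$, where $g=0$ or $g=g_h(\cdot,a)$. This function is nonnegative and vanishes at $z$, so we are done if $U$ contains all regions.

Otherwise, let $j\le J+1$ be the least index with $\mathcal C_j\not\subseteq U$. Outside $U$ we have $v-g\le v_j$. It remains to show that
$$\sum_{s\in U}\big(v(s)-g(s)-v_j\big)\ge0 .$$

First consider the terms $v(s)-v_j$ from $\mathcal S_0$, $z$ and $\mathcal C_1,\dots,\mathcal C_j$. The states of $\mathcal S_0$ and the sink contribute at least $m(1-v_j)-v_j\ge m/4$. The regions contribute nonnegative terms, and $\mathcal C_{j-1}$ contributes $\gamma\ell n_{j-1}$ if $j\ge2$. If $j=1$, then $m/4\ge\frac18+\gamma\ell n_0$ by (2). In both cases the total is at least $\frac18+\gamma\ell n_{j-1}$.

Next, $g$ is supported on a single gate or on the core. By (3), its sum over $\mathcal C_1,\dots,\mathcal C_j$ is at most $\max_{i\le j}\epsilon n_i\le\frac12\gamma\ell n_{j-1}$.

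Finally, if $j\le J$, states of later regions are discovered only in passes of stage $j$. An episode visits at most $J(\tau+\ell)+1$ distinct states of the regions, and each contributes at least $-(J\gamma+\epsilon)$. By (4), their total is at least $-\frac18-\frac12\gamma\ell n_{j-1}$. Adding the three estimates proves the claim. ∎

*Proof of Lemma 2.* Call a name *tested* once an action has been played at it during its own gate step. Condition on the agent's internal randomness, on the set of names of each gate, and on the names of all other states. Also reveal the key of each name as soon as it has been tested.

Initially the assignments of keys to names are independent across gates and uniform among balanced assignments. The probability of a history depends on these assignments only through the keys of tested names. So at every moment, the remaining keys of a gate are uniformly arranged among its untested names.

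Before the $i$-th trial, a gate has $y\le i-1$ tested names. The trial arrives at a uniform name of the gate. If that name is untested, any action is its key with probability at most $(n_j/b)/(n_j-y)$. The conditional probability of playing the key is therefore at most $y/n_j+1/b$. Multiplying over the $\ell$ gates completes the proof. ∎

*Proof of Lemma 3.* Draw the actions $\kappa(h,s)$ independently and uniformly. Put
$$\omega=\theta^J\,\frac{1-v_1}{1-v_{J+1}}\in\big[\tfrac56\theta^J,\,1\big].$$
Toss in advance the $2J$ coins that decide whether an episode continues after each tour and each last gate. They all say yes with probability $\omega$. The episode reaches the core exactly when they do and no wrong action is played at a gate.

Let $F$ be the expected number of wrong gate actions. In expectation at least $\omega T-F$ episodes reach the core. Each makes on average $D(1-(1-1/D)^D)\ge D/2$ decisions there during the core steps.

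Fix a core step and state $x=(h,s)$. Condition on the naming, the agent's randomness, and all other values of $\kappa$. Let $\mathbb P_a$ be the law of the run when $\kappa(x)=a$, and $\mathbb P_0$ the law when all actions at $x$ are wrong.

Let $X_{t,a}$ be the probability, given the first $t-1$ episodes, that episode $t$ visits $x$ and plays $a$. It is the same function of the history under all these laws, and $X_t:=\sum_aX_{t,a}\le\omega/N$. The Bernoulli divergence satisfies $\mathrm{kl}(\frac14-\epsilon,\frac14)\le16\epsilon^2/3$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac{16\epsilon^2}{3D}\,\mathbb E_0\sum_tX_{t,a}.$$
By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{\frac{8\epsilon^2\omega T}{3NAD}}\le\frac18 .$$
The variables $X_{t,a}-X_t/2$ lie in an interval of length $\omega/N$, and their sum over $a$ is nonpositive. Hence
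$$\frac1A\sum_a\mathbb E_a\big[X_{t,a}-X_t/2\big]\le\frac{\omega}{8N}.$$

Sum over $t$ and the $ND$ choices of $x$, and remove the conditioning. In expectation, the right core decisions exceed half of all core decisions by at most $D\omega T/8$. So the expected number $F'$ of wrong core decisions satisfies
$$F'\ge D(\omega T-F)/4-D\omega T/8 .$$
By (5), the regret averaged over $\kappa$ equals $E\epsilon(F+F'/D)\ge E\epsilon\omega T/8$. ∎

## Appendix B. Proof of Theorem 1

Let $L=\lceil\log_2(S/\delta)\rceil\ge4$, and take
$$N=\lfloor S/4\rfloor,\quad D=E=\lfloor H/3\rfloor,\quad b=2,\quad\theta=1,\quad\ell=8L,\quad\tau=64L^2,\quad\gamma=\frac1{8\ell},$$
$$\epsilon=\min\Big\{\frac1{32},\sqrt{\frac{NAD}{200T}}\Big\}.$$
Let $J\ge0$ be least with $2^{J+1}\ge N/D$, and put $n_j=2^j$ for $0\le j\le J$.

**Size.** We have $J\le L$ and $1+J(\tau+\ell)\le1+66L^3\le H/3$, so (2) holds. If $J\ge1$, the gates contain at most $\ell2^{J+1}\le2\ell N/D\le N/2$ states. Thus $|\mathcal S|\le S/2+1+3S/8\le S$.

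**Homeland condition.** Since $n_j\le2n_{j-1}$ for $j\le J+1$, and $\gamma\ell=1/8$, inequality (3) holds. Inequality (4) holds with $\lambda_j=0$.

Fix $\kappa$ and an unaware agent, and let $t_j=\lceil n_j/4\rceil$. Draw the tours of the successive entries of each stage in advance. The first $t_j$ tours miss a given state of $\mathcal C_j$ with probability at most
$$\exp\big(-\tau t_j/(\ell n_j)\big)\le e^{-2L}.$$
By Lemma 2, each of the first $t_j$ trials is a pass with probability at most $(3/4)^{8L}\le2^{-3L}$. A union bound over all gate states and all these trials gives failure probability at most $S(e^{-2L}+2^{-3L})\le\delta$.

Outside the failure event, $\mathcal C_j\not\subseteq\mathcal S_t$ implies that stage $j$ has had fewer than $t_j$ entries, and hence no pass. By Lemma 1, this is a $\delta$-homeland model for every $\kappa$.

**Regret.** Lemma 3 gives $\mathfrak R\ge\frac5{48}E\epsilon T$. Since $N\ge S/8$ and $D=E\ge H/4$, the theorem follows. ∎

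## Appendix C. Proof of Theorem 2

Let $\Lambda$ be the minimum in the statement, and put $\eta=\Lambda/T$. Then
$$\eta\le T^{-1/d},\qquad\eta^2T\le\min\{S,T\},\qquad\eta^3T\le mA^H.$$
Let $Y=A^q$ be the least power of $A$ with $Y\ge12AL^3$. Since $L\ge4$, we have $A^2\le Y\le(AL)^4$.

**Parameters.** Let $p$ be the largest integer, possibly negative, such that
$$d(p+q+1)\le H-3\qquad\text{and}\qquad mA^{pd}\le\eta^3T/Y.$$
One of these inequalities fails for $p+1$. So either $A^{pd}\ge A^{H-2-2d-qd}$, or $mA^{pd}>\eta^3T/(YA^d)$. In both cases $mA^{pd}\ge\eta^3TY^{-3d}$.

If $p\ge q$, take $J=d$ and $\ell=p+q$. Otherwise take $J=0$ and $\ell=1$. Put $n_j=mA^{pj}$ for $0\le j\le J$. In the second case $A^{pd}\le Y^d$, so in both cases
$$n_J\ge\eta^3TY^{-4d}.\tag{6}$$
The remaining parameters are
$$\tau=D=E=1,\quad b=A,\quad\gamma=\frac1Y,\quad\theta=\frac1{6A\ell^2L},\quad N=\Big\lceil\frac{\eta^2T}8\Big\rceil,\quad\epsilon=\frac{\eta}{2Y^{4d+1}}.$$

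**Size.** If $J=d$, then $A^{pd}\le T$, so $pd\le L-1$. In both cases, therefore,
$$J+1\le L,\qquad\ell\le2L,\qquad J(\ell+1)+1\le3L.$$
These bounds and the choice of $p$ give (2). If $J=d$, the number of gate states is at most $2\ell n_J\le4L\eta^3T/Y\le\eta^2T/8$. Hence $|\mathcal S|\le S/2+2+S/4\le S$.

**Homeland condition.** For $j\le J$, we have $n_j/n_{j-1}=A^p\le T^{1/d}\le1/\eta$, which gives (3). For $j=J+1$, inequality (6) gives $\eta N\le1+\eta^3T/8\le Y^{4d}n_J$, which again gives (3). If $J=0$, Lemma 1 now shows that all aware domains are dominant.

Suppose $J=d$, and fix $\kappa$ and an unaware agent. Put
$$t_j=\frac{n_j}{A\ell}\ge\frac{Y}{2AL}\ge L,\qquad\lambda_j=\frac{6n_{j-1}}Y+L.$$
Draw in advance the tour state and the $\theta$-coin of each successive entry of stage $j$. We exclude three events.

1. The first $L\ell n_j$ entries miss some state of $\mathcal C_j$. This has probability at most $e^{-L}$ per state.
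2. These entries include at least $t_j$ trials. The mean is $t_j/6$, so by Lemma 6(a) this has probability at most $2^{-L}$.
3. The first $\lfloor t_j\rfloor$ trials include at least $\lambda_j$ passes. By Lemma 2, each is a pass with conditional probability at most $(\frac1A+\frac1{A\ell})^\ell\le eA^{-\ell}$. Since $et_jA^{-\ell}\le n_{j-1}/Y$, Lemma 6(a) bounds the probability by $2^{-L}$.

The total over all stages is at most $(T+2J)2^{-L}\le\delta$. Outside these events, stage $j$ has at most $\lambda_j$ passes as long as $\mathcal C_j\not\subseteq\mathcal S_t$. Since $\epsilon\le\gamma$ and $Y\ge24L^3$, the left side of (4) is at most
$$3L^2\gamma\lambda_j=\frac{18L^2}Y\gamma n_{j-1}+\frac{3L^3}Y\le\frac12\gamma n_{j-1}+\frac18 .$$
By Lemma 1, this is a $\delta$-homeland model for every $\kappa$.

**Regret.** We have $200T\epsilon^2\le\eta^2T/8\le N$ and $\theta\ge1/(2Y)$. Lemma 3 yields
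$$\mathfrak R\ge\frac5{96}(2Y)^{-d}Y^{-4d-1}\Lambda\ge Y^{-7d}\Lambda\ge(AL)^{-28d}\Lambda.\qquad∎$$

## Appendix D. Proof of Theorem 3

Put $\Lambda=(mA^{H+1}T^2)^{1/3}$. If $H^3\Lambda\ge T/2$, the theorem follows from $\mathcal R^T\le HT$. Otherwise $m\le T$ and $kAT\le2H^3\Lambda^2\le T^2/2$. We may therefore assume
$$k\ge\max\{m,H\},\qquad kA\le T/2 .$$

Let $p(s)$ be the probability that one episode of uniformly random actions visits $s$. Write $p(X)=\sum_{s\in X}p(s)$, so that $p(\mathcal S)\le H$. Put $B=5mH^3$.

**Lemma 4.** For each $f=Q_h^*(\cdot,a)$ there is a dominant set $W$ with $|W|\le2k$ such that, with $\mu=\operatorname{avg}_Wf$ and $\Delta=\sum_{s\in W}|f(s)-\mu|$,
$$\sum_{s\notin W}p(s)\big(\mu-f(s)\big)\le\frac Bk,\qquad p(\mathcal S\setminus W)\,\Delta\le2HB\iota .$$

*Proof.* Run the uniformly random agent for ever, and define
$$\Psi(U)=\sum_{x\in U}\sum_{y\notin U}p(y)\big(f(x)-f(y)\big)=|U|\sum_{y\notin U}p(y)\big(\operatorname{avg}_Uf-f(y)\big).$$
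Suppose the aware domain $U$ is dominant, and let $X$ be the set of new states in the next episode. Then $|X|\le H$. Split $\Psi(U\cup X)$ according to whether $x\in U$ or $x\in X$.

By dominance, the first part lies in $[0,\Psi(U)]$. The second part is at least $-H^2p(\mathcal S\setminus(U\cup X))$ and at most
$$\sum_{x\in X}\sum_{y\notin U}p(y)\big(f(x)-f(y)\big)+H^2p(X).$$
The double sum has conditional mean $\sum_{x,y\notin U}p(x)p(y)(f(x)-f(y))=0$.

Thus $\Psi(\mathcal S_t)+H^2p(\mathcal S\setminus\mathcal S_t)$, stopped at the first non-dominant $\mathcal S_t$, is a nonnegative supermartingale. Its initial value is at most $2mH^3$. By Ville's inequality, it ever exceeds $B$ with probability at most $2/5$. Since $\delta\le1/2$, there is a run in which all $\mathcal S_t$ are dominant, all $\Psi(\mathcal S_t)\le B$, and every state with $p(s)>0$ is eventually discovered. Fix this run.

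Let $W$ be its first aware domain with $|W|\ge k$ or $u:=p(\mathcal S\setminus W)=0$. Then $|W|\le2k$. If $u=0$, both claims are trivial. Otherwise the first claim follows from $\Psi(W)\le B$.

For the second claim, let $\mu_t=\operatorname{avg}_{\mathcal S_t}f$. If $\mathcal S_t\subseteq W$, dominance of $\mathcal S_t$ and of $W$ gives
$$B\ge\Psi(\mathcal S_t)\ge|\mathcal S_t|\,u\,(\mu_t-\mu).$$
List $W$ as $x_1,x_2,\dots$ in order of discovery, starting with $\mathcal S_0$. If $x_i$ is discovered in episode $t+1$, then $f(x_i)\le\mu_t$ and $i\le|\mathcal S_t|+H-1\le H|\mathcal S_t|$. Hence $f(x_i)-\mu\le HB/(ui)$. This also holds for $i\le m$, because $f\le H$ and $ui\le B$. Therefore
$$u\Delta=2u\sum_i\big(f(x_i)-\mu\big)_+\le2HB(1+\ln2k)\le2HB\iota.\qquad∎$$

We now turn to the run of the algorithm. Let $U$ be its first aware domain with at least $k$ states. Every state is promoted on sight until $|\mathcal P|=3k$. So pooled visits occur only after $U$ has been formed, and only outside $U$. If $U$ is never formed, there are no pooled visits.

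**Lemma 5.** For each $f=Q_h^*(\cdot,a)$, with probability at least $1-e^{-\iota}$,
$$\sum_{\text{pooled visits }s}\big(\operatorname{avg}_Uf-f(s)\big)\le\Gamma,$$
where the sum runs over all steps of all $T$ episodes.

*Proof.* Take the deterministic $W,\mu,\Delta$ of Lemma 4. Let $O$ be the number of visits outside $W$.

Let $2^i$ be the final promotion threshold. Each state has at most $2^i-1$ pooled visits. If $i\ge1$, consider the states in positions $3k(i-1)+1,\dots,3ki$ of $\mathcal P$. At least $k$ of them lie outside $W\supseteq\mathcal S_0$, and each of these was visited at least $2^{i-1}$ times. Thus $O\ge k2^{i-1}$. In all cases, each state has at most $2O/k$ pooled visits, and there are at most $O+|W|\cdot2O/k\le5O$ pooled visits in total.

Since $f\le\mu$ outside $W$, we have $\operatorname{avg}_Uf-\mu\le\Delta/k$. Write each summand as $(\operatorname{avg}_Uf-\mu)+(\mu-f(s))$. The sum is at most
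$$\frac{5O\Delta}k+\frac{2O\Delta}k+\sum_{\text{visits }s\notin W}\big(\mu-f(s)\big)=\sum_{t,h'}\xi(s_{h'}^t),$$
where
$$\xi(s)=\mathbb I\{s\notin W\}\big(7\Delta/k+\mu-f(s)\big)\in[0,15H].$$
By Lemma 4, $\sum_sp(s)\xi(s)\le75mH^4\iota/k$.

Given the past and the naming, any agent is at $s$ at step $h'$ with probability at most $A^{h'-1}p(s)$. So the contribution of one episode lies in $[0,15H^2]$ and has conditional mean at most $150mH^4A^{H-1}\iota/k$. Lemma 6(b) and $k\le T$ finish the proof. ∎

**Favourable event.** Define $q_h(x,a)=Q_h^*(x,a)$ for a promoted state $x$, and $q_h(\bot,a)=\operatorname{avg}_UQ_h^*(\cdot,a)$. For the visit at step $h$ of episode $t$, with state $s$, row $x$ and action $a$, put
$$\phi_h^t=V_h(x)-V_h^*(s),\qquad e_h^t=q_h(x,a)-Q_h^*(s,a),$$
$$\zeta_h^t=r_h(s,a)+V_{h+1}^*(s_{h+1}^t)-Q_h^*(s,a).$$
Here $V_h$ is read at the time of the visit, and $\phi_{H+1}^t=0$. Let $\alpha_n^i$ be the weights of Lemma 7. After $n\ge1$ updates of $(h,x,a)$, made in episodes $t_1<\dots<t_n$,
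$$Q_h(x,a)-q_h(x,a)=\sum_{i=1}^n\alpha_n^i\big[\phi_{h+1}^{t_i}+\zeta_h^{t_i}-e_h^{t_i}+\beta_i(x)\big].\tag{7}$$

Number the rows in order of first use; at most $HT$ are used. For a fixed row number, step and action, the $t_i$ are stopping times. The $\zeta_h^{t_i}$, set to zero if the update never occurs, are martingale differences bounded by $H$. Azuma's inequality and a union bound show that
$$\Big|\sum_i\alpha_n^i\zeta_h^{t_i}\Big|\le2\sqrt{H^3\iota/n}$$
holds throughout, except with probability $2H^2AT^2e^{-\iota}$.

Assume this bound, the conclusion of Lemma 5 for all $HA$ functions, and dominance of $U$ if it is formed. These hold together with probability at least $1-\delta-1/T$.

**Optimism.** Dominance gives $q_h(x,a)\ge Q_h^*(s,a)$ for all $a$ whenever a visit to $s$ has row $x$. In particular $e_h^t\ge0$. These errors vanish on promoted rows and sum to at most $\Gamma$ for each $(h,\bot,a)$. By Lemma 7,
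$$\Big|\sum_i\alpha_n^i(\zeta_h^{t_i}-e_h^{t_i})\Big|\le\beta_n(x)\le\sum_i\alpha_n^i\beta_i(x).\tag{8}$$
Backward induction on $h$ in (7) now gives $Q_h\ge q_h$ and $\phi_h^t\ge0$.

**Summation.** Let $G_h=\sum_t[V_h^*(s_h^t)-Q_h^*(s_h^t,a_h^t)]$ and $\Phi_h=\sum_t\phi_h^t$. Consider a visit whose table entry has had $n$ earlier updates. The greedy choice, (7) and (8) give
$$\phi_h^t+V_h^*(s)-Q_h^*(s,a)\le H\,\mathbb I\{n=0\}+\sum_{i=1}^n\alpha_n^i\big[\phi_{h+1}^{t_i}+2\beta_i(x)\big]+e_h^t .$$
No promotion occurs once the threshold exceeds $HT$, so the number of rows is $R\le1+3k(1+\log_2HT)=\mathcal O(k\iota)$. By Cauchy–Schwarz, the bonuses used at step $h$ sum to at most $4\sqrt{H^3\iota RAT}+2HA\Gamma\iota$. Summing over $t$ and applying Lemma 7 gives
$$\Phi_h+G_h\le\Big(1+\frac1H\Big)\Phi_{h+1}+\mathcal O\big(HRA+\sqrt{H^3\iota RAT}+HA\Gamma\iota\big).$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The $\Phi_h$ telescope, and $kA\le T$ gives
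$$\sum_hG_h=\mathcal O\Big(\iota\sqrt{H^5kAT}+\frac{H^6\iota^2mA^HT}k\Big)=\mathcal O(H^4\iota^2\Lambda).$$
Outside the favourable event, $\sum_hG_h\le H^2T$. Taking expectations proves the theorem. ∎

## Appendix E. Preparation Lemmas

**Lemma 6.** Let $X_1,\dots,X_n\in[0,c]$ be adapted random variables with conditional means at most $\rho$, and let $X=\sum_iX_i$.

(a) If $c=1$ and $x\ge6n\rho$, then $\mathbb P(X\ge x)\le2^{-x}$.

(b) For $y>0$, $\mathbb P(X\ge2n\rho+cy)\le e^{-y}$.

*Proof.* On $[0,1]$ we have $4^w\le1+3w$ and $e^w\le1+2w$. Hence $\mathbb E\,4^X\le e^{3n\rho}\le e^{x/2}$ in (a), and $\mathbb E\,e^{X/c}\le e^{2n\rho/c}$ in (b). Apply Markov's inequality. ∎

**Lemma 7 ([8, Section 4 and Lemma 4.1]).** Let $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$ for $1\le i\le n$. Then
$$\sum_{i=1}^n\alpha_n^i=1,\qquad\max_i\alpha_n^i\le\frac{2H}n,\qquad\sum_{i=1}^n(\alpha_n^i)^2\le\frac{2H}n,\qquad\sum_{n\ge i}\alpha_n^i=1+\frac1H .$$
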